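\documentclass[11pt]{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\usepackage[margin=2.5cm,nohead]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}
\newcommand{\FBO}{\mathcal F_{\rm BO}}
\newcommand{\E}{\mathbb E}

\begin{document}

\title{Nearly Optimal Global Error Bounds and Exact Penalties\\ for Binary Orthogonal Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Binary orthogonal optimization can be posed over the box $[-1,1]^{n\times r}$
with the constraint $X^\top X=nI_r$. Lv and Xiao showed that the distance from
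a point of the box to the feasible set is at most $2\sqrt{nr}$ times its
orthogonality residual. We remove the dependence on $n$: whenever the feasible
set is nonempty, the bound holds with a constant of order $r\log r$. This
follows from a stronger estimate in terms of the spectral norm of the residual.
We also show that the new constant is optimal up to a factor of order
$(\log r)^{3/2}$. For every large $r$ there are sign matrices in which all but
four pairs of columns are orthogonal, the residual equals $20\sqrt2$, and
order $r^2/\log r$ entries must be changed to reach feasibility. Hence the
worst-case error-bound constant, and the worst-case exact penalty threshold
for $1$-Lipschitz objectives, are both $r^{1+o(1)}$.
\end{abstract}

\section{Introduction}

Sign matrices with orthogonal columns serve as decorrelated hash codes,
two-level experimental designs and sensing matrices. For integers
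$1\le r\le n$ and a continuously differentiable objective $f$, choosing the
best such matrix is the problem
\begin{equation}\label{eq:BO}
 \min f(X)\qquad\mathrm{s.t.}\qquad
 X\in\FBO:=\{X\in\{-1,1\}^{n\times r}:X^\top X=nI_r\}.
\end{equation}
Put $\Omega=[-1,1]^{n\times r}$, $C(X)=X^\top X-nI_r$ and $F(X)=\|C(X)\|_F$.
A point of $\Omega$ whose columns have squared length $n$ is binary, so $\FBO$
is the zero set of $F$ in $\Omega$. When $\FBO\ne\emptyset$, the best constant
in a global error bound is
\[
 \kappa(n,r):=\sup_{X\in\Omega\setminus\FBO}\frac{\dist(X,\FBO)}{F(X)},
\]
with distance measured in the Frobenius norm. Two examples show what this
constant controls.

\begin{example}[Penalty methods for hashing]
In hash learning, $n$ is the number of samples and $r$ is the code length, so
$n$ is much larger than $r$. Replacing \eqref{eq:BO} by the minimization of
$f+\mu F$ over $\Omega$ is justified once $\mu/\kappa(n,r)$ exceeds the
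Lipschitz constant of $f$. One would like this ratio not to deteriorate as
samples are added.
\end{example}

\begin{example}[Repair of a design]
For a sign matrix $X$, the number $\frac14\dist(X,\FBO)^2$ is the least number
of entries that must be flipped to make the columns orthogonal. Thus
$\kappa(n,r)$ bounds the cost of turning a nearly orthogonal design into an
orthogonal one with the same number of runs.
\end{example}

\subsection{Related work}

Error bounds for orthogonality constraints with sign restrictions were
developed by Jiang et al.~\cite{JMWC}, Qian et al.~\cite{QPX} and Chen et
al.~\cite{CHZ}. The closest work to ours is that of Lv and Xiao~\cite{LX}.
They proved that sign rounding is feasible when $F(X)<1$, that
$\kappa(n,r)\le2\sqrt{nr}$, and that the penalty $\mu F$ is exact for
$\mu>2L_f\sqrt{nr}$, where $L_f$ is a Lipschitz constant of $f$. For
$F(X)\ge1$ their estimate is the diameter of the box. We know of no better
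upper bound on $\kappa(n,r)$, and of no lower bound that grows with $r$.

There is a fractional analogue for probability distributions. O'Donnell and
Zhao~\cite{OZ}, improving on Alon, Goldreich and Mansour~\cite{AGM}, bounded
the total variation distance to pairwise uniformity by a constant times the
Euclidean norm of the biases of orders one and two. Their corrected
distribution need not be the empirical distribution of $n$ rows. Our lower
bound shows that this integrality requirement has a substantial cost.

Elements of $\FBO$ are partial Hadamard matrices. They were counted by Fourier
analysis by de Launey and Levin~\cite{dLL}, and by Davis~\cite{Davis} in the
regime where $n$ is at least cubic in $r$. Kuperberg, Lovett and
Peled~\cite{KLP} gave a general existence theory with polynomially many rows.
Young~\cite{Young} showed that $\FBO\ne\emptyset$ if $4\mid n$ and
$r\le n-O(n^{3/4})$. These existence results do not place a feasible point
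near a given matrix. For that purpose we need to prescribe all inner products,
using a nearly linear number of rows.

We instead repair $X$ by rewriting a small random set of its rows. The
construction uses Krivine's arcsine device~\cite{Krivine}, Paley's idea of
filling the zeros of a conference matrix~\cite{Paley}, a radix expansion in the
spirit of lattice gadgets~\cite{MP}, and the Gram--Schmidt walk~\cite{BDGL}.
The lower bound uses local decodability in the sense of~\cite{KLP}, Odlyzko's
argument on spans of random sign vectors~\cite{Odlyzko}, and counting by sparse
bases as in~\cite{GRW}.

\subsection{Contributions}

Below, $c$ and $c'$ are positive absolute constants.

\begin{enumerate}
\item[i] We prove a global error bound that does not involve $n$
(Theorem~\ref{thm:upper}). If $\FBO\ne\emptyset$, then every $X\in\Omega$
satisfies
\[
 \dist(X,\FBO)\le c\Bigl(r\log(2r)+\sqrt{r\,\|C(X)\|_2}\Bigr),
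 \qquad
 \dist(X,\FBO)\le c\,r\log(2r)\,F(X).
\]
The second bound gains a factor of order $\sqrt{n/r}/\log(2r)$ over
\cite[Theorem~2]{LX}, and the exact penalty threshold improves by the same
factor.

\item[ii] We prove a lower bound that matches up to logarithms
(Theorem~\ref{thm:lower}). For all large $r$,
\begin{equation}\label{eq:twosided}
 c'\frac{r}{\sqrt{\log r}}\le\sup_{n:\,\FBO\ne\emptyset}\kappa(n,r)
 \le c\,r\log r .
\end{equation}
The lower bound already holds for some $n$ polynomial in $r$. It applies to
the exact penalty threshold as well, even for smooth convex objectives.
\end{enumerate}

We have not optimized the constants. When $n=O(r\log^2r)$, and in particular
for square matrices, our upper bound does not improve on $2\sqrt{nr}$.

\subsection{Organization}

Section~2 fixes notation and lists the results we quote. Section~3 constructs
sign matrices with a prescribed Gram matrix. Section~4 derives the error bounds
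and the penalty threshold, Section~5 proves the lower bound, and Section~6
concludes. The appendix contains a rigidity lemma for random sign matrices.

\section{Preliminaries}

We write $\|\cdot\|_2$ for the Euclidean and spectral norms,
$\|\cdot\|_{\max}$ for the largest absolute entry, and $[m]=\{1,\ldots,m\}$.
The notation $a\lesssim b$ means $a\le cb$ for an absolute constant $c$. A
\emph{sign matrix} has entries in $\{-1,1\}$, and a \emph{hollow} matrix is
symmetric with zero diagonal. For a sign matrix $Z$ with $m$ rows, the matrix
\[
 \Gamma(Z):=Z^\top Z-mI
\]
is hollow, and $\Gamma$ is additive when matrices are stacked.

Call a hollow integer $r\times r$ matrix $E$ \emph{admissible} if there is
$\epsilon\in\{0,1\}^r$ with $E_{jl}\equiv2(\epsilon_j+\epsilon_l)\pmod4$ for
all $j,l$. Admissible matrices form an additive group. If $4\mid m$, then
$\Gamma(Z)$ is admissible, with $\epsilon_j$ the parity of the number of
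negative entries in column $j$.

We use two facts from \cite[Proposition~2 and Theorem~1]{LX}. Suppose that
$\FBO\ne\emptyset$. Then $n$ is even if $r\ge2$, and $4\mid n$ if $r\ge3$.
Moreover,
\begin{equation}\label{eq:LX}
 \dist(X,\FBO)\le F(X)\qquad\text{for all $X\in\Omega$ with $F(X)<1$}.
\end{equation}
We also use three probabilistic tools.

\begin{enumerate}
\item[(T1)] \emph{Matrix Bernstein inequality} \cite[Theorem~6.1.1]{Tropp}.
If $Z_i$ are independent centered symmetric $d\times d$ matrices with
$\|Z_i\|_2\le b$ and $\|\sum_i\E Z_i^2\|_2\le v$, then
$\E\|\sum_iZ_i\|_2\lesssim\sqrt{v\log(2d)}+b\log(2d)$. For diagonal matrices
this bounds the maximum of $d$ scalar sums.

\item[(T2)] \emph{Net bound} \cite[Section~4.4]{Vershynin}. If a random
$d\times d$ matrix $Y$ satisfies
$\E e^{\lambda x^\top Yy}\le e^{\sigma^2\lambda^2/2}$ for all unit vectors
$x,y$ and real $\lambda$, then $\E\|Y\|_2^2\lesssim\sigma^2d$. Independent
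centered entries bounded by $2$ give $\sigma\lesssim1$.

\item[(T3)] \emph{Gram--Schmidt walk} \cite{BDGL}. Given vectors
$v_1,\ldots,v_n$ of norm at most one and $x\in[-1,1]^n$, there is a random
$b\in\{-1,1\}^n$ such that
$\E\exp\langle\theta,\sum_i(b_i-x_i)v_i\rangle\le\exp(20\|\theta\|_2^2)$ for
all $\theta$.
\end{enumerate}
Whenever we bound the expectations of a fixed number of nonnegative variables,
Markov's inequality gives one outcome satisfying all these bounds up to a
constant factor. We use this without further comment.

For a power of two $p$, let $H_p$ be the Sylvester matrix, the Kronecker power
of $H_2=\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$. Define
\[
 K_1=0,\qquad
 K_{2p}=\begin{pmatrix}K_p&K_p+I\\K_p-I&-K_p\end{pmatrix}.
\]
By induction, $K_p$ is skew-symmetric, its off-diagonal entries are signs, and
$K_p^\top K_p=(p-1)I$. For powers of two $g\le p$, the matrices
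$W_{p,g}=I_{p/g}\otimes H_g$ and $W'_{p,g}=K_{p/g}\otimes H_g$ have entries in
$\{0,\pm1\}$ and complementary supports. The first is symmetric, and
\begin{equation}\label{eq:W}
 W_{p,g}^\top W_{p,g}=gI,\qquad (W'_{p,g})^\top W'_{p,g}=(p-g)I.
\end{equation}

\section{Sign Matrices with a Prescribed Gram Matrix}

We show that $O(r\log^2r)$ rows suffice to realize every admissible matrix of
moderate spectral norm. Sampling gives an approximate solution, and a recursion
on diagonal blocks then removes the error exactly.

\subsection{Approximate realization}

\begin{lemma}\label{lem:approx}
Let $E$ be a hollow $\ell\times\ell$ matrix and let $m\ge1$.
\begin{enumerate}
\item[i.] If $\|E\|_2\le m/2$, there is a random $m\times\ell$ sign matrix $Z$
with independent rows $z_i$ such that $\E z_iz_i^\top=I+E/m$ and
$\E\|\Gamma(Z)-E\|_2\lesssim\sqrt{m\ell\log(2\ell)}+\ell\log(2\ell)$.
\item[ii.] If $\|E\|_2\le m/4$, there is an $m\times\ell$ sign matrix $Z$ with
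$\|\Gamma(Z)-E\|_2\lesssim\ell\log(2\ell)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Sigma=I+\sin[\pi E/(2m)]$, with the sine applied entrywise. The spectral
norm is submultiplicative for entrywise products, so
$\|\Sigma-I\|_2\le\sinh(\pi/4)<1$. Let $z_i$ be the sign vector of a centered
Gaussian vector with covariance $\Sigma$. For $j\ne l$, the arcsine formula
gives $\E z_{ij}z_{il}=\frac2\pi\arcsin\Sigma_{jl}=E_{jl}/m$. Since
$\E(z_iz_i^\top)^2=\ell(I+E/m)$, item (i) follows from (T1).

For (ii), choose an absolute constant $c$ such that the bound in (i) is at most
$\lfloor m/2\rfloor/4$ whenever $m>c\ell\log(2\ell)$. If
$m\le c\ell\log(2\ell)$, apply (i). Otherwise apply (i) with
$\lceil m/2\rceil$ rows. The remaining error satisfies the hypothesis of (ii)
for the other $\lfloor m/2\rfloor$ rows, and we continue with it.
\end{proof}

\subsection{Exact correction}

The first lemma lets us act on all diagonal blocks at once without creating
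errors between different blocks.

\begin{lemma}\label{lem:layer}
Let $q$, $\ell$ and $g\le q$ be powers of two, and let $r=q\ell$. For any
$\ell\times\ell$ sign matrices $D_1,\ldots,D_q$, there is a $2r\times r$ sign
matrix $Z$ with $\Gamma(Z)=\bigoplus_{b=1}^q2g\,\Gamma(D_b)$.
\end{lemma}

\begin{proof}
Put $U=(W_{q,g}\otimes I_\ell)\bigoplus_bD_b$ and
$S=W'_{q,g}\otimes H_\ell$. Both $S+U$ and $S-U$ are sign matrices; let $Z$ be
their stack. By \eqref{eq:W},
$Z^\top Z=2S^\top S+2U^\top U=2(q-g)\ell I+2g\bigoplus_bD_b^\top D_b$.
\end{proof}

The next lemma halves the block size while preserving the bound on the error.

\begin{lemma}\label{lem:halve}
Let $r=2^L$, let $\ell=2s$ divide $r$, and put $q=r/\ell$. Let $\beta$ be an
integer exceeding a suitable absolute constant. There are powers of two
$g_1,\ldots,g_\tau\le q$ with $\tau\lesssim\beta L$, depending only on
$r,\ell,\beta$, with the following property. If $E$ is a hollow
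$\ell\times\ell$ matrix with entries in $8\mathbb Z$ and
$\|E\|_2\le\beta rL$, then there are $\ell\times\ell$ sign matrices $D_i$ such
that
\[
 E-\sum_{i=1}^\tau2g_i\,\Gamma(D_i)
\]
is block diagonal with two $s\times s$ blocks, has entries in $8\mathbb Z$, and
has spectral norm at most $\beta rL$.
\end{lemma}

\begin{proof}
We call $g_i$ the weight of $D_i$. All implied constants are independent of
$\beta$.

\emph{Step 1: reducing the norm.} Apply Lemma~\ref{lem:approx}(i) to $E/(4q)$
with $m=\beta L\ell$. Cut $Z$ into $\beta L$ square matrices and use each twice
with weight $q$. The remainder is $E'=E-4q\Gamma(Z)$. Its entries lie in
$8\mathbb Z$ because $m$ is even. Let $R$ be its upper right $s\times s$ block,
and split the rows of $Z$ into halves as $z_i=(z_i',z_i'')$. If $h_a$ is the
$a$th row of $H_s$, then $(H_sR)_{aj}$ is $-4q$ times the sum of the centered
versions of $\langle h_a,z_i'\rangle z''_{ij}$. These terms are independent,
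are bounded by $2s$, and have variance at most $2s$. By
Lemma~\ref{lem:approx}(i) and (T1), we may fix $Z$ with
\begin{equation}\label{eq:step1}
 \|E'\|_2+\|H_sR\|_{\max}\lesssim\sqrt\beta\,rL .
\end{equation}
It remains to cancel $R$.

For $W=W_{s,h}$, $W'=W'_{s,h}$ and an $s\times s$ sign matrix $Y$, define the
sign matrix
\begin{equation}\label{eq:gadget}
 D(W,Y)=\begin{pmatrix}W+W'&Y\\W-W'&Y\end{pmatrix},
 \qquad\text{so that}\qquad
 2g\,\Gamma(D(W,Y))=\begin{pmatrix}0&4gWY\\4gY^\top W&4g\Gamma(Y)\end{pmatrix}.
\end{equation}
The entries of $4g\Gamma(Y)$ lie in $8\mathbb Z$, since $s$ is even or
$\Gamma(Y)=0$. Also $\|\Gamma(Y)\|_2\le\|Y\|_2^2$.

\emph{Step 2: a radix expansion.} For $0\le t\le L-1$, put
\[
 \gamma_t=\max\{1,2^t/s\},\qquad W_t=W_{s,\min\{2^t,s\}},\qquad
 M_t=\gamma_tW_t .
\]
Then $\gamma_t\le q$, $M_0=I$ and $M_{L-1}=qH_s$. Moreover $M_{t+1}=M_tB_t$,
where $B_t=I\otimes H_2\otimes I_{2^t}$ if $2^t<s$, and $B_t=2I$ otherwise. In
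both cases $2B_t^{-1}$ is integral, $\|B_t^{-1}\|_2\le2^{-1/2}$, and the rows
of $B_t^{-1}$ have $\ell_1$ norm at most one.

Set $T_0=R/8$. For $0\le t\le L-2$, draw a fresh uniform $s\times s$ sign
matrix $Y_t$. Let $Y_t'$ equal $Y_t$ in the positions where $T_t$ is odd, and
$-Y_t$ elsewhere. Then
\[
 T_{t+1}:=B_t^{-1}\bigl(T_t-\tfrac12(Y_t+Y_t')\bigr)
\]
is integral. Conditionally on the past, $Y_t'$ is uniform. Hence $(Y_t)_t$ and
$(Y'_t)_t$ are each sequences of independent uniform sign matrices. With
$T=T_{L-1}$, telescoping gives
\begin{equation}\label{eq:radix}
 R=\sum_{t=0}^{L-2}4M_t(Y_t+Y_t')+8M_{L-1}T,
 \qquad
 T=\frac{H_sR}{4r}-\frac12\sum_{t=0}^{L-2}\Phi_t(Y_t+Y_t'),
\end{equation}
where $\Phi_t=B_{L-2}^{-1}\cdots B_t^{-1}$.

The rows of $\Phi_t$ have $\ell_1$ norm at most one. By \eqref{eq:step1}, we
therefore have $\|T\|_{\max}\le p:=\lceil c\sqrt\beta L\rceil$ for an absolute
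constant $c$. Since $\sum_t\|\Phi_t\|_2^2\le1$, (T2) applies with $\sigma=1$ to
$\sum_t\Phi_tY_t$ and to $\sum_t\Phi_tY'_t$. It also applies to each $Y_t$ and
$Y_t'$. As $\|H_sR\|_2\le\sqrt s\,\|E'\|_2$ and $\gamma_ts\le r$, we may fix an
outcome with
\begin{equation}\label{eq:step2}
 \|T\|_2\lesssim p\sqrt s,\qquad
 \sum_t\gamma_t\bigl(\|Y_t\|_2^2+\|Y_t'\|_2^2\bigr)\lesssim rL .
\end{equation}

\emph{Step 3: the leading digit.} Independently for each position $(a,j)$,
arrange $p+T_{aj}$ plus signs and $p-T_{aj}$ minus signs in uniformly random
order. This defines sign matrices $Y^{(1)},\ldots,Y^{(2p)}$ with sum $2T$. Each
has independent entries and mean $T/p$, so $\E\|Y^{(i)}\|_2^2\lesssim s$ by
(T2) and \eqref{eq:step2}. Fix an outcome with
\begin{equation}\label{eq:step3}
 q\sum_i\|Y^{(i)}\|_2^2\lesssim qps\lesssim\sqrt\beta\,rL .
\end{equation}

Now use $D(W_t,Y_t)$ and $D(W_t,Y_t')$ with weight $\gamma_t$, and
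$D(H_s,Y^{(i)})$ with weight $q$. By \eqref{eq:gadget} and \eqref{eq:radix},
they cancel $R$ exactly. By \eqref{eq:step1}, \eqref{eq:step2} and
\eqref{eq:step3}, the remaining block diagonal matrix has norm
$O(\sqrt\beta\,rL)$. This is at most $\beta rL$ for large $\beta$. We used
$\tau=2\beta L+2(L-1)+2p$ matrices, and their weights do not depend on $E$.
\end{proof}

To start the recursion, we must make the error divisible by $8$.

\begin{lemma}\label{lem:mod8}
For every hollow $r\times r$ matrix $E$ with entries in $4\mathbb Z$, there is
a $4r\times r$ sign matrix $Z$ with $\Gamma(Z)\equiv E\pmod8$ and
$\|\Gamma(Z)\|_2\lesssim r$.
\end{lemma}

\begin{proof}
Let $S$ be strictly lower triangular, with independent uniform signs below the
diagonal. Let $U$ and $U'$ be upper triangular, with ones on the diagonal and
signs above it. The stack $Z$ of $S\pm U$ and $S\pm U'$ has Gram matrix
$4S^\top S+2U^\top U+2U'^\top U'$. For $j<l$, the required congruence is
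\[
 U_{jl}+U'_{jl}\equiv\tfrac12E_{jl}-2(S^\top S)_{jl}
 -\sum_{i<j}(U_{ij}U_{il}+U'_{ij}U'_{il})\pmod4 .
\]
The right side is even, so this prescribes only the product $U_{jl}U'_{jl}$.
Proceed row by row, drawing $U_{jl}$ uniformly and then determining $U'_{jl}$.
Each of $U$ and $U'$ has independent uniform signs above the diagonal, so
$\E\|Z\|_2^2\lesssim r$ by (T2).
\end{proof}

\begin{proposition}\label{prop:gram}
There is an absolute constant $c_1$ with the following property. Let $4\mid m$
and $m\ge c_1r\log^2(2r)$. Then every admissible $r\times r$ matrix $E$ with
$\|E\|_2\le m/8$ equals $\Gamma(Z)$ for some $m\times r$ sign matrix $Z$.
\end{proposition}

\begin{proof}
Choose $r'=2^L$ with $L\ge1$ and $r\le r'\le2r$, and fix a large absolute
$\beta$.

First let $E_0$ be hollow, with entries in $4\mathbb Z$ and
$\|E_0\|_2\le\beta r'L/2$. Pad it with zeros to order $r'$. Subtracting the
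matrix given by Lemma~\ref{lem:mod8} leaves entries in $8\mathbb Z$ and norm at
most $\beta r'L$. For $\ell=r',r'/2,\ldots,2$ in turn, apply
Lemma~\ref{lem:halve} to each diagonal block of order $\ell$. All blocks use the
same weights, so Lemma~\ref{lem:layer} realizes these corrections with $2r'\tau$
rows. At the end the remainder is diagonal and hollow, hence zero. After deleting
the added columns, we have realized $E_0$ with $m_0\lesssim rL^2$ rows. Here
$m_0$ is a multiple of $4$ that depends only on $r$.

Now take $c_1$ so large that $m-m_0-4\ge m/2$. Lemma~\ref{lem:approx}(ii) gives
$Z_1$ with $m-m_0-4$ rows and $\|E-\Gamma(Z_1)\|_2\lesssim rL$. The matrix
$E-\Gamma(Z_1)$ is admissible, say with vector $\epsilon$. Let $Z_2$ consist of
three rows of ones and the row $((-1)^{\epsilon_j})_j$. Then
$E_0=E-\Gamma(Z_1)-\Gamma(Z_2)$ has entries in $4\mathbb Z$ and norm $O(rL)$,
with a constant independent of $\beta$. The previous paragraph supplies the last
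$m_0$ rows.
\end{proof}

\section{Error Bounds, Rounding, and Exact Penalization}

Throughout this section, $\FBO\ne\emptyset$.

\subsection{Rounding and repair}

We first pass from the box to a sign matrix while controlling the spectral
norm of the residual.

\begin{lemma}\label{lem:round}
For every $X\in\Omega$ there is a sign matrix $B$ with
\[
 \|B-X\|_F^2\lesssim r\|C(X)\|_2,\qquad \|C(B)\|_2\lesssim\|C(X)\|_2+r .
\]
\end{lemma}

\begin{proof}
Round the columns in order. At step $j$, let $y_i$ be the $i$th row of the
current matrix with its $j$th entry set to zero. Apply (T3) to column $j$ and the
vectors $v_i=2^{-1/2}(r^{-1/2}y_i,e_i)\in\mathbb R^{r+n}$. Conditionally on the
past, the last $n$ coordinates show that $\E B_{ij}=X_{ij}$. The first $r$
coordinates show that $\Delta_j=\sum_i(B_{ij}-X_{ij})y_i$ satisfies
$\E e^{\langle\theta,\Delta_j\rangle}\le e^{40r\|\theta\|_2^2}$.

By successive conditioning, the matrix $\Delta$ with columns $\Delta_j$
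satisfies (T2) with $\sigma^2=80r$. Hence $\E\|\Delta\|_2\lesssim r$. The matrix
$C(B)$ is the off-diagonal part of $C(X)$ plus $\Delta+\Delta^\top$, so
$\E\|C(B)\|_2\lesssim\|C(X)\|_2+r$. Finally,
\[
 \E\|B-X\|_F^2=\sum_{i,j}(1-X_{ij}^2)=-\operatorname{tr}C(X)\le r\|C(X)\|_2 .
 \qedhere
\]
\end{proof}

\begin{proposition}\label{prop:repair}
Every $n\times r$ sign matrix $B$ differs from some point of $\FBO$ in
$O(r\log^2(2r)+\|C(B)\|_2)$ rows.
\end{proposition}

\begin{proof}
The case $r=1$ is trivial. If $r=2$, the inner product $C(B)_{12}$ is even, and
flipping $|C(B)_{12}|/2$ suitable entries makes it zero. So assume $r\ge3$, in
which case $4\mid n$ and $C(B)$ is admissible.

Put $m_*=\alpha(r\log^2(2r)+\|C(B)\|_2)$ for a large absolute constant
$\alpha$. If $n\le m_*$, any feasible point will do. Otherwise, select each row
$b_i$ independently with probability $p=m_*/n$, and let $\xi_i$ be the indicator
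of selection. The summands $(\xi_i-p)b_ib_i^\top$ have norm at most $r$, and
their variance parameter is at most $pr\|B^\top B\|_2\le2rm_*$. By (T1), some
selection satisfies
\[
 \Bigl\|\sum_i\xi_ib_ib_i^\top-m_*I-pC(B)\Bigr\|_2
 \lesssim\sqrt{rm_*\log(2r)}+r\log(2r).
\]
Discard at most three selected rows so that their number $m$ is a multiple of
$4$, and let $Y$ be the matrix they form. For large $\alpha$ we obtain
$\|Y^\top Y-m_*I\|_2\le m_*/100$. The diagonal entries then give
$|m-m_*|\le m_*/100$.

The matrix $E=\Gamma(Y)-C(B)$ is admissible, and
$\|E\|_2\le3m_*/100\le m/8$. Proposition~\ref{prop:gram} gives an $m\times r$
sign matrix $Z$ with $\Gamma(Z)=E$. Replacing the rows $Y$ by $Z$ changes the
residual to $C(B)-\Gamma(Y)+\Gamma(Z)=0$.
\end{proof}

\subsection{Global error bounds}

\begin{theorem}\label{thm:upper}
There is an absolute constant $c_2$ such that, whenever $\FBO\ne\emptyset$,
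every $X\in\Omega$ satisfies
\begin{align}
 \dist(X,\FBO)&\le c_2\Bigl(r\log(2r)+\sqrt{r\,\|C(X)\|_2}\Bigr),
 \label{eq:additive}\\
 \dist(X,\FBO)&\le c_2\,r\log(2r)\,\min\{F(X),F(X)^{1/2}\}.
 \label{eq:lipschitz}
\end{align}
In particular, $\kappa(n,r)\le c_2r\log(2r)$ for all such $n$.
\end{theorem}

\begin{proof}
Take $B$ from Lemma~\ref{lem:round}. Rewriting one row adds at most $4r$ to the
squared distance, so Proposition~\ref{prop:repair} gives
$\dist(B,\FBO)^2\lesssim r^2\log^2(2r)+r\|C(X)\|_2$. The triangle inequality
proves \eqref{eq:additive}. For $F(X)\ge1$, the bound \eqref{eq:lipschitz}
follows from \eqref{eq:additive} and $\|C(X)\|_2\le F(X)$. For $F(X)<1$, it
follows from \eqref{eq:LX}.
\end{proof}

\begin{remark}
The second term of \eqref{eq:additive} has the right order. If $X$ consists of
a sign matrix with orthogonal columns followed by $\rho$ zero rows, then
$C(X)=-\rho I$ and $\dist(X,\FBO)\ge\sqrt{r\rho}$. Also, the H\"older exponents
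that admit a constant independent of $n$ are exactly those in $[1/2,1]$. Smaller
exponents fail at $X=0$, where the distance is $\sqrt{nr}$ and $F=n\sqrt r$.
Larger ones fail by \cite[Theorem~2]{LX}.
\end{remark}

\subsection{Exact penalization}

Let $P_\mu=f+\mu F$, and let $L_f$ be a Lipschitz constant of $f$ on $\Omega$.
The standard passage from error bounds to exact penalties gives the following.

\begin{corollary}\label{cor:penalty}
If $\mu>L_f\kappa(n,r)$, and in particular if $\mu>c_2L_f\,r\log(2r)$, then
\[
 \arg\min_{X\in\Omega}P_\mu(X)=\arg\min_{X\in\FBO}f(X).
\]
If $0<\mu<\kappa(n,r)$, there is a smooth convex $1$-Lipschitz $f$ for which no
minimizer of $P_\mu$ over $\Omega$ is feasible.
\end{corollary}

\begin{proof}
Let $X\in\Omega$ be infeasible and let $B$ be a nearest feasible point. Then
$P_\mu(X)\ge f(B)+(\mu-L_f\kappa(n,r))F(X)>f(B)$, which proves the first claim.
For the second, choose $X_0\in\Omega$ and $\eta>0$ with
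$\eta+\mu F(X_0)<\dist(X_0,\FBO)$. For
$f(X)=(\|X-X_0\|_F^2+\eta^2)^{1/2}$, the value $P_\mu(X_0)$ is smaller than
every feasible value.
\end{proof}

\section{Sharpness of the Error-Bound Constant}

We now construct a sign matrix with bounded residual that is far from $\FBO$.
Its rows satisfy about $r/\log r$ linear congruences, which force any repair to
change that many columns. The rows are otherwise random, which forces order $r$
changes in each of those columns.

Throughout this section $r$ is large, $o(1)$ refers to $r\to\infty$, and $Q$ is
a prime with $r^2\le Q\le2r^2$. The residual will be
\[
 C_*=4(u_*w_*^\top+w_*u_*^\top),\qquad u_*=e_1+2e_2,\quad w_*=e_3+2e_4 .
\]
It has four nonzero entries above the diagonal, and $\|C_*\|_F=20\sqrt2$.

\subsection{A random family of rows}

\begin{lemma}\label{lem:code}
There are absolute constants $c_3,c_4>0$ such that, with
$k=\lfloor c_3r/\log r\rfloor$, some matrix
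$A=(a_1,\ldots,a_r)\in\mathbb F_Q^{k\times r}$ satisfies $Au_*=Aw_*=0$ and has
the following properties.
\begin{enumerate}
\item[i.] Any $\lfloor k/2\rfloor$ of the columns $a_j$, $j\notin\{1,3\}$, are
linearly independent.
\item[ii.] If $J\subseteq[r]$, $|J|\ge r/4$, and $y$ is a uniform sign vector on
$J$, then $\Pr(\sum_{j\in J}y_ja_j=\sigma)=Q^{-k}(1+O(e^{-c_4r}))$ for every
$\sigma\in\mathbb F_Q^k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $a_j$, $j\notin\{1,3\}$, independently and uniformly, and put
$a_1=-2a_2$ and $a_3=-2a_4$. Item (i) fails with probability at most
$(rQ)^{k/2}Q^{-k}=o(1)$.

Choose an absolute $\eta>0$ such that $|\cos(2\pi t/Q)|>1-\eta$ for at most a
$2^{-16}$ fraction of the residues $t$. Fix $\theta\ne0$ in $\mathbb F_Q^k$. The
probability that $\theta\cdot a_j$ is such a residue for at least $r/8$ indices
$j\notin\{1,3\}$ is at most $2^r2^{-2r}$. Since $Q^k\le e^{3c_3r}$, for small
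$c_3$ this happens for no $\theta\neq0$, with probability $1-o(1)$. Fourier
inversion then bounds the relative error in (ii) by
\[
 \sum_{\theta\ne0}\prod_{j\in J}|\cos(2\pi\theta\cdot a_j/Q)|
 \le e^{3c_3r}(1-\eta)^{r/8-2},
\]
which is exponentially small if $c_3$ is small enough.
\end{proof}

Fix such an $A$, and let $\nu$ be the uniform distribution on
\[
 V=\{x\in\{-1,1\}^r:Ax=0\text{ in }\mathbb F_Q^k\}.
\]
By Lemma~\ref{lem:code}(ii), $|V|=(1+o(1))2^rQ^{-k}$, and the marginal of $\nu$
on any set of at most $3r/4$ coordinates has density $1+O(e^{-c_4r})$ relative
to the uniform distribution. Put $N=r^{10}$, and let $S$ be the $N\times r$
matrix whose rows $s_1,\ldots,s_N$ are independent samples from $\nu$.

To build a matrix with residual $C_*$ from these rows, we first write certain
matrices as short signed sums of outer products.

\begin{lemma}\label{lem:trade}
Let $u,w\in\mathbb Z^r$ be nonzero, with disjoint supports of size at most two,
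and suppose that $Au=Aw=0$. There are $4\|u\|_1\|w\|_1$ random vectors $x\in V$,
each with distribution at most $17\nu$ pointwise, such that a signed sum of the
matrices $xx^\top$ always equals $4(uw^\top+wu^\top)$.
\end{lemma}

\begin{proof}
Split the coordinates outside the two supports into sets $J_1,J_2,J_3$ of size
at least $r/4$. Vectors defined on a subset are extended by zero. Write
$u=u_1+\cdots+u_h$, where $h=\|u\|_1$ and the $u_a$ are signed coordinate
vectors supported in $\supp u$.

Draw $\sigma\in\mathbb F_Q^k$ uniformly. For $0\le a<h$, draw $p_a$ uniformly
among the sign vectors on $J_1$ with $Ap_a=\sigma+2A(u_1+\cdots+u_a)$. Put
$p_h=p_0$; the same equation holds for $a=h$ because $Au=0$. For $1\le a\le h$,
define sign vectors $y_a^\pm$ on $\supp u\cup J_1$ as follows. On $\supp u$ they
are fixed patterns with difference $y_a^+-y_a^-=2u_a$. On $J_1$ they equal
$p_{a-1}$ and $p_a$, respectively. Then
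\[
 Ay_a^+=Ay_a^-,\qquad \sum_a(y_a^+-y_a^-)=2u .
\]
Independently, construct $z_b^\pm$ on $\supp w\cup J_2$ in the same way from
$w$.

For each pair $(a,b)$, draw $t_{ab}$ uniformly among the sign vectors on $J_3$
with $A(y_a^++z_b^++t_{ab})=0$. The four vectors $y_a^\pm+z_b^\pm+t_{ab}$ lie in
$V$. The alternating sum of their outer products is
$(y_a^+-y_a^-)(z_b^+-z_b^-)^\top$ plus its transpose. Summing over $(a,b)$ gives
the identity. By Lemma~\ref{lem:code}(ii), each of these vectors takes any given
value with probability at most
$(1+o(1))2^{-|J_1|-|J_2|-|J_3|}Q^k\le17/|V|$.
\end{proof}

\begin{proposition}\label{prop:exist}
With probability $1-o(1)$, the matrix $S$ has the following property. For every
multiple $n\ge r^{27}$ of $4Q^2$ and each $C_0\in\{0,C_*\}$, there is an
$n\times r$ matrix $X$ with $C(X)=C_0$ whose rows are rows of $S$.
\end{proposition}

\begin{proof}
\emph{Integer combinations.} Among $N+1$ independent samples $x$ from $\nu$,
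consider those for which $xx^\top$ is not a $\{0,\pm1\}$-combination of the other
$N$ outer products. Their outer products have distinct subset sums. There are at
most $(2N+3)^{r^2}$ possible sums, so there are $O(r^2\log r)$ such samples. By
exchangeability, the outer product of a fresh sample fails to be a
$\{0,\pm1\}$-combination of the $s_is_i^\top$ with probability
$O(r^2\log r/N)$.

Apply Lemma~\ref{lem:trade}, independently of $S$, to $(u_*,w_*)$ and to all
pairs $(Qe_j,Qe_l)$ with $j<l$. This involves $O(r^6)$ vectors. By a union bound,
with probability $1-o(1)$ there are integers $|z_i|\le36$ and
$|z_i^{jl}|\le4Q^2$ with
\begin{equation}\label{eq:lattice}
 C_*=\sum_iz_is_is_i^\top,\qquad
 4Q^2(e_je_l^\top+e_le_j^\top)=\sum_iz_i^{jl}s_is_i^\top .
\end{equation}

\emph{Positive weights.} Put $\varphi(x)=(x_jx_l)_{j<l}$,
$\bar\varphi=N^{-1}\sum_i\varphi(s_i)$ and
$\Sigma=N^{-1}\sum_i\varphi(s_i)\varphi(s_i)^\top$. The marginals of $\nu$ on
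four coordinates are exponentially close to uniform. So by Hoeffding's
inequality, with probability $1-o(1)$, all entries of $\bar\varphi$ and
$\Sigma-I$ are at most $r^{-4}$ in absolute value. Then the numbers
$\lambda_i=1-\varphi(s_i)^\top\Sigma^{-1}\bar\varphi$ lie in $[1/2,3/2]$ and
satisfy $\sum_i\lambda_i\varphi(s_i)=0$. Normalizing them gives a probability
vector $\pi$ with $\pi_i\ge1/(3N)$ and $\sum_i\pi_is_is_i^\top=I$.

\emph{Multiplicities.} Choose integers $h_i$ with $|h_i-n\pi_i/(4Q^2)|\le1$ and
$\sum_ih_i=n/(4Q^2)$. Then $\sum_i4Q^2h_is_is_i^\top=nI+4Q^2E$, where $E$ is a
hollow integer matrix with $\|E\|_{\max}\le N$. Set
\[
 n_i=4Q^2h_i-\sum_{j<l}E_{jl}z_i^{jl}+z_i ,
\]
omitting $z_i$ if $C_0=0$. By \eqref{eq:lattice},
$\sum_in_is_is_i^\top=nI+C_0$, and the diagonal gives $\sum_in_i=n$. Finally,
$n_i\ge n/(3N)-O(r^{16})>0$. Take $n_i$ copies of $s_i$ for each $i$.
\end{proof}

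\subsection{The lower bound}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_5>0$ with the following property. Let $r$ be
sufficiently large, let $Q\in[r^2,2r^2]$ be prime, and let $n\ge r^{27}$ be a
multiple of $4Q^2$. Then $\FBO\ne\emptyset$, and there is an $n\times r$ sign
matrix $X$ with $C(X)=C_*$ that differs from every point of $\FBO$ in more than
$c_5r^2/\log r$ entries. Consequently,
$\kappa(n,r)\gtrsim r/\sqrt{\log r}$.
\end{theorem}

\begin{proof}
Let $d=\lfloor r/2\rfloor$. The last $d$ columns of $S$ are within total
variation distance $o(1)$ of a uniform sign matrix. We may therefore fix $S$ so
that Proposition~\ref{prop:exist} holds and these $d$ columns satisfy
Lemma~\ref{lem:rigid} of the appendix. In particular, $\FBO\ne\emptyset$. Let $X$
be the matrix with $C(X)=C_*$, and write $X=\Pi S$, where each row of $\Pi$ is a
coordinate vector.

Suppose that $X'\in\FBO$ differs from $X$ in $M\le c_5r^2/\log r$ entries. On the
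last $d$ columns, $X$ and $X'$ have the same Gram matrix. For small $c_5$,
Lemma~\ref{lem:rigid}(ii) lets us permute and negate at most $3M/d$ rows of $X'$
so that $X'$ agrees with $X$ on a set $J$ of at least $0.9d$ of those columns.
The new $X'$ is still feasible. The difference $D=X'-X$ has at most
$M+3Mr/d\le8M$ nonzero entries.

\emph{Few columns change.} Suppose that $D_{\cdot j}\ne0$. For $l\in J$, column
$l$ is orthogonal to column $j$ in both $X$ and $X'$, so
$X_{\cdot l}^\top D_{\cdot j}=0$. Thus the integer vector
$z=\frac12\Pi^\top D_{\cdot j}$ satisfies $S_{\cdot l}^\top z=0$ for all
$l\in J$. Since $D_{ij}\in\{0,-2X_{ij}\}$, copies of the same row cannot cancel,
and $\|z\|_1$ is the number of changes in column $j$. By
Lemma~\ref{lem:rigid}(i), this number exceeds $\varepsilon d$. Hence at most
$8M/(\varepsilon d)$ columns change. For small $c_5$, this is at most
$\lfloor k/2\rfloor-2$.

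\emph{The congruences.} By Lemma~\ref{lem:code}(i), there is
$\theta\in\mathbb F_Q^k$ with $\theta\cdot a_2=1$, $\theta\cdot a_4=0$, and
$\theta\cdot a_j=0$ for every changed column $j>4$. Let $y\in\mathbb Z^r$ reduce
to $A^\top\theta$. Modulo $Q$ we have
\[
 Xy\equiv0,\qquad C_*y\equiv0,\qquad Dy\equiv D_{\cdot2}-2D_{\cdot1}.
\]
Feasibility of $X'$ means that $C_*+X^\top D+D^\top X+D^\top D=0$. Evaluating
this quadratic form at $y$ shows that $Q$ divides
$\|D_{\cdot2}-2D_{\cdot1}\|_2^2$. This integer is at most $36\cdot8M<Q$, so
$D_{\cdot2}=2D_{\cdot1}$. The entries of $D$ lie in $\{0,\pm2\}$, and therefore
$D_{\cdot1}=D_{\cdot2}=0$. In the same way, $D_{\cdot3}=D_{\cdot4}=0$. Columns $1$
and $3$ of $X'$ thus have inner product $4$, a contradiction.

The bound on $\kappa(n,r)$ follows because $F(X)=20\sqrt2$.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} prove \eqref{eq:twosided}. By
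Corollary~\ref{cor:penalty}, the same bounds hold for the infimum of the penalty
parameters that are exact for all $n$ and all $1$-Lipschitz objectives.

\begin{remark}
Theorem~\ref{thm:lower} also shows that the first term of \eqref{eq:additive} is
needed, up to logarithms. In addition, it shows that the dimension-free estimate
\eqref{eq:LX} is confined to small residuals. The worst-case distance is below
$1$ when $F(X)<1$, but it is $r^{1+o(1)}$ when $F(X)\le20\sqrt2$.
\end{remark}

\section{Conclusion}

The global error-bound constant for binary orthogonal optimization is bounded
independently of the number of rows, and its worst case over $n$ lies between
constant multiples of $r/\sqrt{\log r}$ and $r\log r$. The same holds for the
exact penalty threshold. We have not closed the remaining factor
$(\log r)^{3/2}$. The lower bound concerns an arithmetic progression of values
of $n$, and the order of $\kappa(n,r)$ for nearly square matrices remains open.

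\appendix
\section{Rigidity of Random Sign Matrices}

We use two standard facts about a uniform sign vector $s$. If a matrix $G$ has
rank $\rho$, then $\Pr(G^\top s=b)\le2^{-\rho}$ for every $b$ \cite{Odlyzko}. If
$z$ has $p\ge1$ nonzero entries, then \cite{Erdos}
\[
 \Pr(z^\top s=b)\le2^{-p}\binom p{\lfloor p/2\rfloor}\le\min\{1/2,p^{-1/2}\}.
\]
For $p\ge2$ we also have $\Pr(|z^\top s|=1)\le3/4$. This follows from the last
bound if $p\ge3$, and from $|z_1+z_2|\ne|z_1-z_2|$ if $p=2$. Below, $S_{I,J}$ is
the submatrix with rows $I$ and columns $J$, and $S_J$ is the submatrix with
columns $J$.

\begin{lemma}\label{lem:rigid}
There is an absolute constant $\varepsilon>0$ such that, for $N\le d^{11}$, a
uniform $N\times d$ sign matrix $S$ has the following properties with
probability tending to one as $d\to\infty$.
\begin{enumerate}
\item[i.] If $z\in\mathbb Z^N$ and $0<\|z\|_1\le\varepsilon d$, then fewer than
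$0.9d$ entries of $S^\top z$ vanish.
\item[ii.] Let each row of $Y$ be a row of $S$, with repetitions allowed. Let
$Y'$ be a sign matrix with $Y'^\top Y'=Y^\top Y$ that differs from $Y$ in
$M\le\varepsilon^2d^2/\log d$ entries. Then, after permuting and negating at most
$3M/d$ rows of $Y'$, the two matrices agree on at least $0.9d$ columns.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), there are at most $N^p4^{\varepsilon d}$ vectors $z$ with
$p\le\varepsilon d$ nonzero entries. If $p\le\sqrt d$, each violates (i) with
probability at most $e^{-0.32d}$, by Hoeffding's inequality. If $p>\sqrt d$, the
probability is at most $2^d(d^{-1/4})^{0.9d}$. For small $\varepsilon$, the union
bound is $o(1)$.

For (ii), write $Y=\Pi S$, where each row of $\Pi$ is a coordinate vector. We
call its index the \emph{type} of the corresponding row of $Y$. Put
$Y'=Y+2D$ and $G=\Pi^\top D$. Then $|G_{ij}|$ is the number of changes in column
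$j$ among rows of type $i$, and equality of the Gram matrices reads
\begin{equation}\label{eq:rigid}
 S^\top G+G^\top S+2D^\top D=0 .
\end{equation}
We first establish four properties, each with probability $1-o(1)$.

\medskip
(a) \emph{Any two rows of $S$ have inner product at most $d/10$ in absolute
value.} This follows from Hoeffding's inequality.

\medskip
(b) \emph{If $|I|\le\varepsilon d/\log d$ and $|J|\ge0.9d$, the rows of
$S_{I,J}$ are linearly independent, and the only sign vectors in their span are
these rows and their negatives.}

If independence fails, shrink $I$ to a minimal dependent set. The coefficient
vector $z$ of the dependence is determined, up to scaling, by $|I|-1$ columns. If
only the second assertion fails, the coefficient vector $z$ of the extra sign
vector is determined by $|I|$ columns and its signs in those columns. In both
cases $z$ has at least two nonzero entries. There are $e^{O(\varepsilon d)}$
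choices of $I$, the columns and the signs. Condition on the chosen columns. Each
other column independently satisfies the required equation with probability at
most $3/4$, and at least $0.85d$ of them must do so. This has probability at most
$e^{-0.02d}$, which suffices for small $\varepsilon$.

\medskip
(c) \emph{For all $Y,Y'$ as in (ii), the rank of $G$ is less than $d/10$.}

Let $M_0=\lfloor\varepsilon^2d^2/\log d\rfloor$, and label the changed rows by
elements of $[M_0]$. The pair $(G,D^\top D)$ is determined by listing the row
label, type, column and sign of each change. It therefore ranges over a set,
independent of $S$, of size at most
$(2M_0Nd+1)^{M_0}=e^{O(\varepsilon^2d^2)}$. Fix a pair in which $G$ has
$h=\lceil d/10\rceil$ independent columns, indexed by $J_1$, and condition on
$S_{J_1}$. For each $l\notin J_1$, equation \eqref{eq:rigid} prescribes
$G_{J_1}^\top S_{\cdot l}$. So \eqref{eq:rigid} holds with probability at most
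$2^{-h(d-h)}$, and the union bound is $o(1)$.

\medskip
(d) \emph{Let $|I|\le\varepsilon d/\log d$, $|J|\ge(1-\varepsilon)d$ and
$1\le\rho\le d/10$. Let $U\in\mathbb Z^{N\times\rho}$ have columns of $\ell_1$
norm at most $\varepsilon d/\log d$. Suppose that the matrix $\widetilde U$
obtained by appending to $U$ the columns $e_i$, $i\in I$, has full column rank.
Let $W\in\mathbb Z^{\rho\times J}$ have rank $\rho$ and rows of $\ell_1$ norm at
most $\varepsilon d$. Then the row space of $W$ is not contained in that of
$\widetilde U^\top S_J$.}

For given $\rho$, there are $\exp(O(\varepsilon\log(1/\varepsilon)\rho d))$
choices of $(I,J,U,W)$. Suppose that $W=B\widetilde U^\top S_J$. Let
$J_2\subseteq J$ index a column basis of $\widetilde U^\top S_J$. Then
$|J_2|\le|I|+\rho\le d/9$, so there are at most $2^{0.51d}$ choices of $J_2$.

Condition on $S_{J_2}$, and select $B_0$ with
$B_0\widetilde U^\top S_{J_2}=W_{J_2}$ by a rule that depends only on these
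columns. Then $B_0$ agrees with $B$ on the column space of
$\widetilde U^\top S_J$, so $W=B_0\widetilde U^\top S_J$. In particular,
$B_0\widetilde U^\top$ has rank $\rho$. Each of the at least $0.8d$ columns
$l\in J\setminus J_2$ satisfies $B_0\widetilde U^\top S_{\cdot l}=W_{\cdot l}$
with conditional probability at most $2^{-\rho}$. The total failure probability
is at most
\[
 \sum_{\rho\ge1}e^{O(\varepsilon\log(1/\varepsilon)\rho d)}\,
 2^{0.51d}\,2^{-0.8\rho d}=o(1).
\]

\medskip
Now assume (a)--(d), and let $Y,Y'$ be as in (ii). Let $J$ be the set of columns
with at most $\varepsilon d/\log d$ changes. Let $I$ be the set of types whose
rows contain more than $\varepsilon d$ changes in total. Then
$|J|\ge(1-\varepsilon)d$ and $|I|\le\varepsilon d/\log d$.

We claim that $G_{I^c,J}=0$. Otherwise its rank $\rho$ satisfies
$1\le\rho<d/10$ by (c). Let $W$ consist of $\rho$ independent rows of
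$G_{I^c,J}$. Let $U$ consist of $\rho$ columns of $G_J$ whose restrictions to
$I^c$ are independent. Then $\widetilde U$ has full column rank, and its columns
span every column of $G_J$. If $\widetilde U^\top S_Jv=0$, it follows that
$G_J^\top S_Jv=0$, and \eqref{eq:rigid} gives $\|D_Jv\|_2^2=0$. Hence $G_Jv=0$,
and so $Wv=0$. Thus the row space of $W$ lies in that of
$\widetilde U^\top S_J$, contrary to (d). This proves the claim.

Within the columns $J$, changes therefore occur only in the set $R$ of rows whose
type lies in $I$. So $Y_{R,J}$ and $Y'_{R,J}$ have the same Gram matrix, and
hence the same row space. By (b), every row of $Y'_{R,J}$ is, up to sign, a row of
$S_{I,J}$. These rows are linearly independent, so the Gram matrix determines
their multiplicities. Thus the rows in which $Y'_J$ differs from $Y_J$ can be
permuted and negated to restore $Y_J$. By (a), each such row contains at least
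$0.45d-0.1d\ge d/3$ changes, so there are at most $3M/d$ of them.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AGM} N.~Alon, O.~Goldreich and Y.~Mansour.
Almost $k$-wise independence versus $k$-wise independence.
\emph{Inform. Process. Lett.} 88 (2003).

\bibitem{BDGL} N.~Bansal, D.~Dadush, S.~Garg and S.~Lovett.
The Gram--Schmidt walk: a cure for the Banaszczyk blues.
\emph{Theory Comput.} 15 (2019); arXiv:1708.01079, Theorem~1.3.

\bibitem{CHZ} X.~Chen, Y.~He and Z.~Zhang.
Tight error bounds for the sign-constrained Stiefel manifold.
\emph{SIAM J. Optim.} 35 (2025).

\bibitem{Davis} D.~Davis.
Counting partial Hadamard matrices in the cubic regime.
arXiv:2603.30013, 2026.

\bibitem{dLL} W.~de Launey and D.~A. Levin.
A Fourier-analytic approach to counting partial Hadamard matrices.
arXiv:1003.4003, 2010.

\bibitem{Erdos} P.~Erd\H{o}s.
On a lemma of Littlewood and Offord.
\emph{Bull. Amer. Math. Soc.} 51 (1945).

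\bibitem{GRW} A.~Golovnev, O.~Regev and O.~Weinstein.
The minrank of random graphs.
\emph{IEEE Trans. Inform. Theory} 64 (2018).

\bibitem{JMWC} B.~Jiang, X.~Meng, Z.~Wen and X.~Chen.
An exact penalty approach for optimization with nonnegative orthogonality
constraints. \emph{Math. Program.} 198 (2023).

\bibitem{Krivine} J.-L. Krivine.
Constantes de Grothendieck et fonctions de type positif sur les sph\`eres.
\emph{Adv. Math.} 31 (1979).

\bibitem{KLP} G.~Kuperberg, S.~Lovett and R.~Peled.
Probabilistic existence of regular combinatorial structures.
\emph{Geom. Funct. Anal.} 27 (2017); arXiv:1302.4295.

\bibitem{LX} R.~Lv and L.~Xiao.
Error bounds and a smoothing penalty method for binary orthogonal optimization.
arXiv:2610.14416, 2026.

\bibitem{MP} D.~Micciancio and C.~Peikert.
Trapdoors for lattices: simpler, tighter, faster, smaller.
\emph{EUROCRYPT}, 2012.

\bibitem{Odlyzko} A.~M. Odlyzko.
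On subspaces spanned by random selections of $\pm1$ vectors.
\emph{J. Combin. Theory Ser. A} 47 (1988).

\bibitem{OZ} R.~O'Donnell and Y.~Zhao.
On closeness to $k$-wise uniformity.
arXiv:1806.03569, 2018.

\bibitem{Paley} R.~E.~A.~C. Paley.
On orthogonal matrices.
\emph{J. Math. Phys.} 12 (1933).

\bibitem{QPX} Y.~Qian, S.~Pan and L.~Xiao.
Error bound and exact penalty method for optimization problems with nonnegative
orthogonal constraint. \emph{IMA J. Numer. Anal.} 44 (2024).

\bibitem{Tropp} J.~A. Tropp.
An introduction to matrix concentration inequalities.
\emph{Found. Trends Mach. Learn.} 8 (2015).

\bibitem{Vershynin} R.~Vershynin.
\emph{High-Dimensional Probability}.
Cambridge University Press, 2018.

\bibitem{Young} C.~Young.
An asymptotic form of the Hadamard conjecture.
arXiv:2612.12372, 2026.

\end{thebibliography}

\end{document}
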